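\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof.}~}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}_B}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Memory Cost of Task Retrieval in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner that keeps one module per task must decide, from what it has stored, which task a test batch came from. A recent approach stores a frozen Gaussian-mixture signature for each task and matches batches to signatures by likelihood. Its full covariance matrices dominate its memory. We determine, up to logarithmic factors, how much any retriever must store. Suppose that tasks are well-conditioned mixtures of a fixed number $\tau$ of Gaussians in $\R^d$, at pairwise Bhattacharyya distance at least $\Delta\ge1$, and that a batch has $B$ inputs. When $B\Delta\gtrsim\log n$ and $B\Delta^3\lesssim d^2$, the optimal memory for $n\le\mathrm{poly}(d)$ tasks is
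\[
\widetilde\Theta\Big(\frac{d^2}{\Delta\,B^{1/(2\tau-1)}}\Big)\quad\text{bits per task.}
\]
The lower bound allows joint training, replay, arbitrary learned representations and unlimited computation. The upper bound is attained by signatures that are computed from one task alone and never updated. Once $B$ exceeds $d^2$ by a polylogarithmic factor, $O(\log n)$ bits per task suffice. At constant separation and for every $\tau\ge2$, the optimal memory therefore drops abruptly from superlinear in $d$ to logarithmic near $B=d^2$.
\end{abstract}

\section{Introduction}

Continual learning (CL) with pre-trained models often keeps a small module for each task and selects one at test time. Selection is essential: in class-incremental learning, good task identification is necessary for good prediction~\cite{kim}. The old data are no longer available, so the selection has to be made from stored summaries.

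Le, Bui, Hoang and Hoang~\cite{le} propose a simple summary in their method \textsc{Proteus}. Each task receives a \emph{signature}, a Gaussian mixture fitted once to its embeddings and then frozen. Test inputs arrive in single-task batches and are matched to signatures by likelihood. The authors prove that the error decays exponentially in both the separation between signatures and the batch size.

\medskip\noindent{\bf Challenge and Prior Approaches.}~A signature with $\tau$ components holds about $\tau d^2/2$ numbers. In the example of~\cite{le}, a task needs about 46MB for its signature and 288KB for the adapter that the signature retrieves. Its authors suggest diagonal or low-rank covariances as a remedy, and they ask for necessary conditions for reliable retrieval. Existing methods take one of two routes.

{\bf Frozen} retrievers, such as S-Prompts~\cite{sprompt} and \textsc{Proteus}, summarize each task separately. They cannot forget, but a summary must be chosen without knowing which future tasks it will compete with.

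{\bf Retrained} retrievers, such as HiDe-Prompt~\cite{hide}, update a shared task classifier. In principle such a classifier could keep only what distinguishes the tasks and be far smaller.

This leaves two questions. How much memory do separation and batching save? Does freezing give up any of the saving?

\medskip\noindent{\bf Solution Approach.}~We count every task-dependent bit available at test time and optimize over all retrievers. For the upper bound, each task stores its marginal on one shared random subspace. For the lower bound, we hide about $d^2/2$ bits in the covariances of two mixtures whose mixing distributions share $2\tau-2$ moments. A retriever that knows a fraction $\rho$ of these bits gains only about $(\Delta\rho)^{2\tau-1}$ units of evidence per input. The main difficulty is to show that processing the batch as a whole does no better, even when the batch is much larger than the memory.

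\medskip\noindent{\bf Technical Contribution.}
\begin{enumerate}
\item {\bf A necessary condition for retrieval.}~If $B\Delta^3\le cd^2$, every retriever needs $\Omega\big(d^2/(\Delta B^{1/(2\tau-1)})\big)$ bits per task, however it is trained (Theorem~\ref{thm:lower}).
\item {\bf Optimality of frozen signatures.}~Projected signatures match this bound up to logarithmic factors. They need no lower bound on the mixture weights and no separation within a task (Theorem~\ref{thm:upper}).
\item {\bf A critical batch size.}~For $B\ge d^2\log^Cd$, frozen signatures of $O(\log n)$ bits suffice (Theorem~\ref{thm:collapse}). For $\tau\ge2$, the memory exponent at constant separation is discontinuous at $B=d^2$ (Corollary~\ref{cor:phase}).
\end{enumerate}

\section{Problem Setup and Related Works}

\subsection{Problem Setup}

Fix an integer $\tau\ge1$ and real numbers $\lambda_0\in(0,1/2]$ and $A\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these and may change from line to line. Throughout, $d\ge C$, the number of tasks satisfies $2\le n\le d^A$, and
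\[
m\triangleq2\tau-1 .
\]
Task $i$ has input distribution $P_i$ on $\R^d$, which one may view as the output space of a frozen backbone. As in the analysis of~\cite{le}, training reveals $P_i$ exactly.

\begin{assumption}[Mixture Tasks]\label{ass}
Each $P_i$ is a mixture of at most $\tau$ Gaussians. Their means have norm at most $d^A$, and their covariance eigenvalues lie in $[\lambda_0,1/\lambda_0]$.
\end{assumption}

\begin{definition}[Task Separation]
Let $\BC(P,Q)=\int\sqrt{dP\,dQ}$. A stream $(P_1,\dots,P_n)$ satisfying Assumption~\ref{ass} is \emph{$\Delta$-separated} if $\BC(P_i,P_j)\le e^{-\Delta}$ for all $i\ne j$.
\end{definition}

This notion describes retrievability when memory is unlimited. Maximum likelihood on $B$ inputs errs with probability at most $ne^{-B\Delta}$. Conversely, if any rule has per-input error at most $p$ on every task, then $\BC(P_i,P_j)\le2\sqrt p$. In particular, a per-input guarantee such as that of~\cite{le} implies separation in our sense.

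\begin{definition}[Retriever]
A \emph{retriever with $s$ bits per task} has a random seed $U$ independent of the tasks, a state $M=M(P_1,\dots,P_n,U)$ with at most $2^{ns}$ values, and a selection rule $g(M,U,\X)\in[n]$. Here $\X=(X_1,\dots,X_B)$ is an i.i.d.\ batch from one task. Let $s^\star(B,\Delta)$ be the least $s$ for which some retriever returns the correct task with probability at least $2/3$, for every $\Delta$-separated stream and every task in it.

The retriever is \emph{frozen} if $M$ is a list of $s$-bit signatures $\psi_i=\psi(P_i,U)$ and $g$ minimizes a score $\ell(\psi_i,U,\X)$ over $i$.
\end{definition}

The state includes all learned parameters: adapters, routers, statistics and stored examples. The backbone and the seed do not depend on the tasks and are not counted. A general retriever sees all tasks at once, and neither its training nor its inference has a limit on time or working space.

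\subsection{Related Work}

\noindent{\bf Guarantees for task retrieval.}~Le et al.~\cite{le} and Khademi Nori and Wang~\cite{nori} bound task confusion in terms of Mahalanobis separation. Heidari et al.~\cite{heidari} compare the accuracy and storage of density-based routers empirically. These works study particular retrievers, whereas $s^\star$ is an optimum over all of them.

\medskip\noindent{\bf Memory lower bounds.}~Chen, Papadimitriou and Peng~\cite{chen} show that continual PAC learning can require memory linear in the number of tasks. Like them, we treat the test-time predictor as the receiver of a message. Brown et al.~\cite{brown} and Xu~\cite{xu} bound the information that must be retained to classify one noisy query. Testing with a compressed observation goes back to Ahlswede and Csisz\'ar~\cite{ac}, and our case $\tau=1$ uses strong data processing in the spirit of~\cite{hadar}. The dependence on batch size for mixtures requires a different argument.

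The closest bound in form is due to Pensia et al.~\cite{pensia}. They show that a one-pass algorithm that tests a $\tau$-component mixture against a Gaussian from $N$ samples needs $\Omega(d^2N^{-2/\tau})$ bits. Their tester has no advance knowledge of the mixture and limited space for reading samples. Our retriever has limited advance knowledge and unrestricted access to the batch, so their bound does not apply to it. Both proofs work with posteriors of bounded density.

\medskip\noindent{\bf Gaussian mixtures.}~Random projection of mixtures is due to Dasgupta~\cite{dasgupta}, who uses it to keep separated components apart. We project so far that the components may almost coincide. The role of $2\tau-1$ moments is familiar from mixture estimation~\cite{hk,wy}. Our upper bound uses an inverse inequality between parameter distance and Hellinger distance, of the kind developed in~\cite{kmv,mv,lm,bakshi}. App.~\ref{app:inverse} proves the form we need, building on the sign-change argument of~\cite{kmv,mv} and the annihilating operators of~\cite{lm}.

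\section{Proposed Method}

Section~\ref{sec:alg} describes the retriever. Section~\ref{sec:analysis} bounds its memory and shows that no retriever does substantially better.

\subsection{Retrieval with Projected Signatures}\label{sec:alg}

\noindent{\bf Intuition.}~A mixture on a $k$-dimensional subspace has $O(k^2)$ parameters. A random subspace retains at least about a fraction $k^2/d^2$ of the squared distance between two components. When the retained distance $x=\Delta k^2/d^2$ is below one, contributions from different components can cancel. Two mixtures have only $2\tau$ components between them, and this limits the cancellation: evidence of order $x^{m}$ per input survives. We choose $k$ so that $Bx^m$ is large.

\medskip\noindent{\bf Design.}~Set
\begin{equation}\label{eq:k}
k=\min\Big\{d,\ \Big\lceil d\,\big(\log^5d\,/\,(\Delta B^{1/m})\big)^{1/2}\Big\rceil\Big\}.
\end{equation}
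The seed supplies an orthonormal basis $W\in\R^{d\times k}$ of a uniformly random subspace. Let $P_i'$ be the law of $W^\top X$ for $X\sim P_i$. It is a mixture with the same weights and with components $\N(W^\top\mu,W^\top\Sigma W)$. The signature $\psi_i$ records rounded parameters of $P_i'$. These define a mixture $\widetilde P_i$, with density $\tilde p_i$, such that $\TV(P'_i,\widetilde P_i)\le1/(100nB)$.

\medskip\noindent{\bf Batch-wise inference.}~Return the task that minimizes
\begin{equation}\label{eq:rule}
\ell(\psi_i,U,\X)=-\sum_{q=1}^B\log\tilde p_i(W^\top X_q).
\end{equation}
We add log-likelihoods instead of counting votes because a single projected input may carry very little evidence.

\subsection{Retrieval Memory Analysis}\label{sec:analysis}

\begin{theorem}[Sufficient Memory]\label{thm:upper}
Let $\Delta\ge1$ and $C\log n\le B\Delta\le d^2$. On every $\Delta$-separated stream, the frozen retriever of Eq.~\ref{eq:rule} identifies each task with probability at least $0.9$. Each signature has at most
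\[
C\,\frac{d^2\log^6d}{\Delta\,B^{1/(2\tau-1)}}\quad\text{bits.}
\]
\end{theorem}

The proof is in App.~\ref{app:upper}. This retriever learns no representation and never compares tasks during training, which raises the main question.

\medskip\noindent{\bf Can joint training or a learned representation use less memory?}

\begin{theorem}[Necessary Memory]\label{thm:lower}
Let $\Delta\ge1$ and $B\Delta^3\le cd^2$. Then
\[
s^\star(B,\Delta)\ \ge\ c\,\frac{d^2}{\Delta\,B^{1/(2\tau-1)}} .
\]
\end{theorem}

The proof is in App.~\ref{app:lower}. The two theorems have three consequences in their common range.

First, \emph{freezing is nearly free}. Replay, retraining and representation learning together reduce worst-case memory by at most a factor $O(\log^6d)$.

Second, \emph{separation and batch size are not interchangeable}. With unlimited memory, only the product $B\Delta$ enters the error bound. For single Gaussians the memory also depends only on $B\Delta$. For mixtures, doubling $\Delta$ saves as much memory as multiplying $B$ by $2^{2\tau-1}$.

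Third, \emph{near-linear summaries fail}. For $\tau\ge2$ the lower bound is at least $cd^{4/3}$ throughout its range. This rules out a general guarantee for diagonal or low-rank-plus-diagonal signatures of size $d\cdot\mathrm{polylog}(d)$, even when combined with adapters of the same size. The hard streams are easy for uncompressed signatures: the best-component rule of~\cite{le} has per-input error at most $n\tau e^{-\Delta}$ on them.

A restriction on $B$ in Theorem~\ref{thm:lower} is unavoidable. A large enough batch lets the retriever learn the task again, and the signature then only has to confirm its identity.

\begin{theorem}[Memory for Very Large Batches]\label{thm:collapse}
Let $\Delta\ge1$ and $B\ge d^2\log^Cd$. There is a frozen retriever with $C\log n$ bits per task that identifies each task of every $\Delta$-separated stream with probability at least $0.9$.
\end{theorem}

The proof is in App.~\ref{app:collapse}. Substituting $B=\lceil d^\beta\rceil$ in the three theorems gives the following.

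\begin{corollary}[Critical Batch Size]\label{cor:phase}
Fix $\Delta\ge1$ and $\beta>0$, and let $B=\lceil d^\beta\rceil$. As $d\to\infty$,
\[
s^\star=d^{\,2-\beta/(2\tau-1)+o(1)}\quad\text{if }\beta<2,
\qquad\qquad
s^\star=O(\log n)\quad\text{if }\beta>2 .
\]
\end{corollary}

\begin{table}[h]
\centering
\caption{Exponent of $d$ in the optimal memory per task, at constant separation.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & $\beta\downarrow0$ & $\beta=1$ & $\beta\uparrow2$ & $\beta>2$\\
\midrule
$\tau=1$ & $2$ & $1$ & $0$ & $0$\\
$\tau=2$ & $2$ & $5/3$ & $4/3$ & $0$\\
$\tau=20$ & $2$ & $2-1/39$ & $2-2/39$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

As Table~\ref{tab} shows, signatures with many components are almost incompressible until the batch is large enough to learn the task from scratch.

\section{Conclusion}

Over a wide range of parameters, retrieving Gaussian-mixture tasks costs $\widetilde\Theta\big(d^2/(\Delta B^{1/(2\tau-1)})\big)$ bits per task. Frozen, task-local signatures attain this cost, so the design principle of~\cite{le} is nearly optimal among all retrievers. For multimodal tasks, however, batching removes little of the storage cost of full covariances. App.~\ref{app:limits} states what remains open.

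\appendix

\section{Preliminaries}

\subsection{Standard Facts}

{\bf F1. Gaussian divergences.}~Let $\gamma=\N(\mu,\Sigma)$ and $\gamma'=\N(\mu',\Sigma')$ have covariance eigenvalues in $[\lambda_0,1/\lambda_0]$. By their closed forms, both $-\log\BC(\gamma,\gamma')$ and $\KL(\gamma\|\gamma')$ are within constant factors of $\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2$, in every dimension. We also use the metric
\[
\varrho(\gamma,\gamma')\triangleq\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F^{1/2}.
\]

\noindent{\bf F2. Mixtures.}~Let $P=\sum_t\alpha_t\gamma_t$ and $Q=\sum_u\alpha'_u\gamma'_u$, and let $\kappa$ be any coupling of the weights. Cauchy--Schwarz and subadditivity of the square root give
\[
\sum_{t,u}\kappa_{tu}\BC(\gamma_t,\gamma'_u)\ \le\ \BC(P,Q)\ \le\ \sum_{t,u}\sqrt{\alpha_t\alpha'_u}\,\BC(\gamma_t,\gamma'_u).
\]
Each term of the last sum is at most $\BC(P,Q)$. Also, $1-\TV\le\BC$.

\smallskip\noindent{\bf F3. Hypercontractivity~\cite{od}.}~Let $\theta,\theta'$ be uniform sign vectors whose coordinate pairs are independent with correlation $\rho$. Then $\E f(\theta)f(\theta')\le\|f\|_{1+|\rho|}^2$. For polynomials of bounded degree in Gaussian variables, each $L^p$ norm with $p<\infty$ is at most a dimension-free constant times the $L^2$ norm.

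\smallskip\noindent{\bf F4. Hanson--Wright~\cite{rv}.}~For a uniform sign vector $\theta$ and a matrix $K$,
\[
\Pr\big(|\theta^\top K\theta-\tr K|>t\big)\le2\exp\big(-c\min\{t^2/\|K\|_F^2,\ t/\|K\|_\op\}\big).
\]

\noindent{\bf F5. Transport~\cite{ov,ce}.}~If $\pi$ has a log-concave density with respect to the standard Gaussian, then $W_2^2(\pi',\pi)\le2\KL(\pi'\|\pi)$ for all $\pi'$.

\smallskip\noindent{\bf F6. Anti-concentration~\cite{cw}.}~A nonzero real polynomial $b$ of degree at most two in Gaussian variables satisfies $\Pr\big(|b|\le\epsilon(\E b^2)^{1/2}\big)\le C\sqrt\epsilon$.

\smallskip\noindent{\bf F7. Variation diminishing~\cite{karlin}.}~Convolving a finite signed measure on $\R$ with a Gaussian does not increase its number of sign changes.

\smallskip\noindent{\bf F8. Density estimation~\cite{ashtiani}.}~From $d^2\log^Cd$ samples of a mixture of $\tau$ Gaussians, one can find a density within total variation $0.01$ of it with probability $0.99$.

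\subsection{Overview of Results}

{\bf R1.}~Theorem~\ref{thm:lower} is proved in App.~\ref{app:lower}. For mixtures, Lemma~\ref{lem:batch} bounds the evidence in a batch by the evidence in one input given the others. Lemma~\ref{lem:overlap} shows that those other inputs add little to the stored state.

\smallskip\noindent{\bf R2.}~Theorems~\ref{thm:upper} and~\ref{thm:collapse} are proved in App.~\ref{app:ub}. The former uses the inverse inequality of App.~\ref{app:inverse}.

\section{Bounding the Retrieval Memory from Below}\label{app:lower}

Throughout this section, $\Delta\ge1$ and $B\Delta^3\le c_\star d^2$ for a small constant $c_\star\le1$. No other constant depends on $c_\star$.

\subsection{The Hard Streams}

Let $D=\binom d2$ and $R^2=C_0\Delta$, with $C_0$ a large constant. For $\theta\in\R^D$, let $E_\theta$ be the symmetric matrix with zero diagonal and entries $R\theta_{ab}/d$ above the diagonal. Put
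\[
\Omega=\{\theta:\|E_\theta\|_\op\le CR/\sqrt d\}.
\]
By the standard norm bound for sub-Gaussian matrices, a universal $C$ gives $\Omega$ probability at least $1/2$ under both uniform signs and the standard Gaussian. On $\Omega$ we have $\|E_\theta\|_\op=O(d^{-1/6})$, so all tasks below satisfy Assumption~\ref{ass}.

For $\tau=1$, let $\pi_0$ be the standard Gaussian conditioned on $\Omega$, and let $P_\theta^\pm=\N\big(0,(I\pm E_\theta)^{-1}\big)$.

For $\tau\ge2$, let $\pi_0$ be uniform on $\{\pm1\}^D\cap\Omega$. Give the point $z_j=2j-m$ the weight $2^{1-m}\binom mj$, for $0\le j\le m$. The even indices form a probability measure $\nu_+$ and the odd indices form a probability measure $\nu_-$. Each has $\tau$ atoms. An $m$-th finite difference annihilates polynomials of degree below $m$, so $\nu_+$ and $\nu_-$ share their first $m-1$ moments. Their average is symmetric, so both have mean zero. Define
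\[
P_\theta^\nu=\int\N(0,I+zE_\theta)\,\nu(dz),\qquad P_\theta^\pm=P_\theta^{\nu_\pm}.
\]

In both cases, draw $\theta_1,\dots,\theta_{n'}$ independently from $\pi_0$, where $n'=\lfloor n/2\rfloor$. The stream consists of the pairs $P^+_{\theta_l},P^-_{\theta_l}$, followed by $\N(0,I)$ if $n$ is odd.

By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $\|E_{\theta_l}\|_F^2\ge R^2/2$ for all $l$ and $|\tr E_{\theta_l}E_{\theta_{l'}}|\le R^2/4$ for all $l\ne l'$. Components of different tasks then have covariances at Frobenius distance at least $cR$. By F1, each such pair has $\BC\le e^{-\Delta}/\tau$ when $C_0$ is large. By F2, the stream is $\Delta$-separated.

Take a retriever with $s$ bits per task and success probability $2/3$, and define its state arbitrarily on streams that are not separated. Fix a seed for which its success probability, averaged over the stream and the $2n'$ paired tasks, is at least $0.65$. Let $T_l$ be the total variation distance between the laws of $(M,\X)$ when the batch comes from $P^+_{\theta_l}$ and from $P^-_{\theta_l}$. The average success on pair $l$ is at most $(1+T_l)/2$. Independence gives $\sum_lI(\theta_l;M)\le ns\log2$, with information measured in nats. Hence
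\begin{equation}\label{eq:reduction}
\frac1{n'}\sum_lT_l\ge0.3,\qquad\frac1{n'}\sum_lI(\theta_l;M)\le3s .
\end{equation}

\subsection{Single Gaussians}

{\bf Proof of Theorem~\ref{thm:lower} for $\tau=1$.}~Fix $l$ and a sign, and write $\theta=\theta_l$. The log-likelihood of $P_\theta^\pm$ is concave in $\theta$, and $\Omega$ is convex. So F5 applies to the posterior $\pi$ of $\theta$ given $X_{<q}$. Let $\pi'$ be the posterior given $(M,X_{<q})$.

By F1, $\KL(P^\pm_{\theta'}\|P^\pm_\theta)\le C\Delta\|\theta-\theta'\|^2/d^2$. Couple $\pi'$ and $\pi$ optimally and use joint convexity of $\KL$. This gives
\[
I(M;X_q\mid X_{<q})\le\frac{C\Delta}{d^2}\,\E W_2^2(\pi',\pi)\le\frac{C\Delta}{d^2}\,I(M;\theta\mid X_{<q})\le\frac{C\Delta}{d^2}\,I(M;\theta).
\]
The last step holds because $M$ and the batch are independent given $\theta$. Summing over $q$ gives $I(M;\X)\le CB\Delta\,I(M;\theta)/d^2$.

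Since $\pi_0$ is symmetric, the marginal law of $\X$ is the same for both signs. Compare each joint law with the product of the marginals by Pinsker's inequality. We obtain $T_l^2\le CB\Delta\,I(M;\theta_l)/d^2$, and Eq.~\ref{eq:reduction} yields $s\ge cd^2/(B\Delta)$.\hfill$\square$

\subsection{From One Input to a Batch}

For mixtures, comparing both hypotheses with the product of the marginals is too weak. The state can be correlated with the batch long before it reveals which member of the pair produced it. Replacing inputs one at a time is also too weak, since it loses a factor $B$ where we need $\sqrt B$.

The next lemma gives the factor $\sqrt B$ although the inputs are dependent through $\theta$. The choice of a sample size at which one more observation changes little is borrowed from pinning arguments~\cite{montanari}.

\begin{lemma}[Evidence in a Batch]\label{lem:batch}
Let $\pi$ be a distribution on a finite set. For each $\theta$, let $p^0_\theta,p^1_\theta\in L^2(\gamma)$ be probability densities with respect to a probability measure $\gamma$, with $p_\theta^1\ge a>0$. Put $h_\theta=p^1_\theta-p^0_\theta$ and $p^t_\theta=p^0_\theta+th_\theta$. Let $Q_t$ be the law of $B$ i.i.d.\ draws from $p_\theta^t$, where $\theta\sim\pi$.

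Suppose that for every $t\in(0,1)$,
\[
\E\langle h_\theta,h_{\theta'}\rangle_{L^2(\gamma)}\le\epsilon,
\]
where $\theta\sim\pi$ and $\theta'$ is drawn from the posterior given $2B-1$ draws from $p_\theta^t$. Then $\TV(Q_0,Q_1)\le\sqrt{6B\epsilon/a}$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$, and let $X_1,X_2,\dots$ be i.i.d.\ from $p^t_\theta$ given $\theta$. The variables $Y_q=h_\theta(X_q)/p^t_\theta(X_q)$ are bounded. Each has mean zero given $\theta$ and all inputs other than $X_q$.

For $N$ inputs, the $t$-derivative of the marginal log-likelihood is $\sum_{q\le N}S_q$, where $S_q=\E[Y_q\mid X_1,\dots,X_N]$. Define
\[
J_N=\E\Big(\sum_{q\le N}S_q\Big)^2,\qquad v_N=\E S_1^2 .
\]
Both are second moments of martingales in $N$, so both are nondecreasing.

Let $N\ge2$, and write $X_{-q}$ for the first $N$ inputs without $X_q$. Put $S_1'=\E[Y_1\mid X_{-2}]$ and $S_2'=\E[Y_2\mid X_{-1}]$. Then $\E S_1'S_2=\E S_1'Y_2=0$, and likewise $\E S_1S_2'=0$. Given $(\theta,X_3,\dots,X_N)$, the variables $S_1'$ and $S_2'$ are the same function of $X_1$ and of $X_2$ respectively. They are therefore conditionally i.i.d., and $\E S_1'S_2'\ge0$. Consequently
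\[
\E S_1S_2=\E(S_1-S_1')(S_2-S_2')-\E S_1'S_2'\le\E(S_1-S_1')^2=v_N-v_{N-1}.
\]
Some $N\in\{B+1,\dots,2B\}$ has $v_N-v_{N-1}\le v_{2B}/B$. For this $N$, exchangeability gives
\[
J_B\le J_N\le Nv_N+N^2(v_N-v_{N-1})\le6B\,v_{2B}.
\]

Let $\hat\pi$ be the posterior given $X_2,\dots,X_{2B}$. Since $p^t_\theta\ge ta$,
\[
v_{2B}=\E\int\frac{\big(\int h_\theta\,d\hat\pi\big)^2}{\int p^t_\theta\,d\hat\pi}\,d\gamma\le\frac{\E\langle h_\theta,h_{\theta'}\rangle}{ta}\le\frac{\epsilon}{ta}.
\]
The $t$-derivative of the density of $Q_t$ has $L^1$ norm at most $\sqrt{J_B}$. Hence $\TV(Q_0,Q_1)\le\frac12\int_0^1\sqrt{6B\epsilon/(ta)}\,dt=\sqrt{6B\epsilon/a}$.
\end{proof}

\subsection{Overlap Given the State and the Batch}

From now on $\tau\ge2$ and $\gamma=\N(0,I)$. Write $p^\nu_\theta=dP^\nu_\theta/d\gamma$. For $\theta,\theta'\in\Omega$, put $r_j=\tr\big((E_\theta E_{\theta'})^j\big)$. For $j\ge3$,
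\[
|r_j|\le d\,(C_1\Delta/d)^j\le(C_1\Delta d^{-2/3})^j .
\]
Thus $|r_j|\le\omega^j$ for all $j\ge1$, where the \emph{overlap} is
\[
\omega=\omega(\theta,\theta')\triangleq|r_1|+|r_2|^{1/2}+C_1\Delta d^{-2/3}.
\]

\begin{lemma}[Likelihood Correlations]\label{lem:kernel}
Let $\nu,\nu'$ be mean-zero probability measures on $[-m,m]$ with the same first $m-1$ moments, and put $h_\theta=p^{\nu'}_\theta-p^\nu_\theta$. Then, in $L^2(\gamma)$,
\[
\langle p^\nu_\theta,p^\nu_{\theta'}\rangle\le e^{C\omega^2},\qquad|\langle h_\theta,h_{\theta'}\rangle|\le C\omega^me^{C\omega^2}.
\]
\end{lemma}

\begin{proof}
A Gaussian integral gives $\langle p^{\delta_z}_\theta,p^{\delta_{z'}}_{\theta'}\rangle=\Phi(zz')$, where
\[
\Phi(u)=\det(I-uE_\theta E_{\theta'})^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{r_ju^j}{2j}\Big)=\sum_{j\ge0}\Phi_ju^j .
\]
We claim that $\sum_{j\ge l}|\Phi_j|m^{2j}\le C\omega^le^{C\omega^2}$ for $l\in\{2,m\}$. The series is majorized by that of $(1-\omega u)^{-1/2}$, so $|\Phi_j|\le\omega^j$. This proves the claim if $m^2\omega\le1/2$. Otherwise $\omega\ge c$, and the whole sum is at most
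\[
\exp\Big(\sum_{j\ge1}|r_j|m^{2j}\Big)\le\exp\big(C\omega+C\omega^2+C\Delta^3/d^2\big)\le e^{C\omega^2},
\]
which again proves the claim.

Now integrate the series over $z$ and $z'$. Against $\nu\otimes\nu$, the constant term is $1$ and the linear term vanishes. The result is at most $1+C\omega^2e^{C\omega^2}\le e^{2C\omega^2}$. Against $(\nu'-\nu)^{\otimes2}$, all terms of degree below $m$ vanish.
\end{proof}

Call a distribution $\pi$ on $\{\pm1\}^D\cap\Omega$ \emph{$L$-diffuse} if its density with respect to uniform signs is at most $e^L$. The next proof uses hypercontractivity, as in one-way communication bounds~\cite{gkkrw}. It then passes from a second moment to the posterior, in the spirit of~\cite{banks}.

\begin{lemma}[Posterior Overlap]\label{lem:overlap}
Let $\pi$ be $L$-diffuse with $d^{4/3}\le L\le d^2/\Delta$, and let $\nu$ be a mean-zero probability measure on $[-m,m]$. Draw $\theta\sim\pi$, then $N\le2B$ inputs from $P^\nu_\theta$, and then $\theta'$ from the posterior. If $c_\star$ is small enough, then
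\[
\E\big[\omega^me^{C\omega^2}\big]\le C'(\Delta L/d^2)^m,
\]
where $C$ is the constant of Lemma~\ref{lem:kernel}.
\end{lemma}

\begin{proof}
Put $\bar\omega=d\omega/\Delta$.

{\bf Before seeing the batch.}~We show that for independent $\theta,\theta'\sim\pi$,
\begin{equation}\label{eq:tail}
\Pr(\bar\omega>y)\le Ce^{-cy^2}\qquad\text{for all }y\ge CL/d .
\end{equation}
Consider the three terms of $\omega$ in turn. The deterministic term contributes $C_1d^{1/3}\le C_1L/d$ to $\bar\omega$.

For $r_1=2R^2\langle\theta,\theta'\rangle/d^2$, let $f\le e^L$ be the density of $\pi$. Then $\|f\|_{1+\rho}\le e^{L\rho}$ for $\rho\ge0$. Tilting two independent uniform sign vectors by $e^{\lambda\langle\theta,\theta'\rangle}$ gives them correlation $\tanh\lambda$. By F3,
\[
\E_{\pi\otimes\pi}\,e^{\lambda\langle\theta,\theta'\rangle}\le(\cosh\lambda)^D\,\|f\|^2_{1+|\tanh\lambda|}\le e^{D\lambda^2/2+2L|\lambda|}.
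\]
Hence $\Pr(|\langle\theta,\theta'\rangle|>2L+u)\le2e^{-u^2/d^2}$, which is the required bound for $d|r_1|/\Delta$.

For $r_2$, fix $\theta'$. Then $r_2=\theta^\top K\theta$, where $K$ is $2R^2/d^2$ times the compression of $E_{\theta'}\otimes E_{\theta'}$ to symmetric matrices with zero diagonal. So $\|K\|_F\le C\Delta^2/d^2$ and $\|K\|_\op\le C\Delta^2/d^3$. Direct expansion gives $\tr K=R^2\|E_{\theta'}\|_F^2/d^2\le C\Delta^2/d^2$. By F4 and $f\le e^L$, for $y\ge C$,
\[
\Pr\big(d|r_2|^{1/2}/\Delta>y/3\big)\le2\exp\big(L-c\min\{y^4,dy^2\}\big).
\]
If $y\ge C_2L/d$ with $C_2\ge1$, then $L\ge d^{4/3}$ shows that the minimum is at least $\max\{C_2^2L,y^2\}$. Taking $C_2$ large proves Eq.~\ref{eq:tail}. Integrating that bound gives a constant $c_0>0$ with
\[
\E_{\pi\otimes\pi}\,e^{c_0\bar\omega^2}\le Ce^{CL^2/d^2}.
\]

{\bf After seeing the batch.}~Let $\mathcal L_\theta=\prod_{q\le N}p^\nu_\theta(X_q)$ and $Z=\int\mathcal L_\theta\,d\pi$. The inputs, $\theta$ and $\theta'$ have joint density $\mathcal L_\theta\mathcal L_{\theta'}/Z$ with respect to $\gamma^{\otimes N}\otimes\pi\otimes\pi$. Under this law, $\Pr(Z\le\eta)\le\eta$ for every $\eta>0$. By Lemma~\ref{lem:kernel} and $N\Delta^2\le2c_\star d^2$,
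\[
\int\mathcal L_\theta\mathcal L_{\theta'}\,d\gamma^{\otimes N}\le e^{CN\omega^2}\le e^{c_0\bar\omega^2/2}.
\]
Splitting on the event $Z\le\eta$, we get
\[
\Pr(\bar\omega>y)\le\eta+\eta^{-1}\E_{\pi\otimes\pi}\big[e^{c_0\bar\omega^2/2}\mathbf 1\{\bar\omega>y\}\big]\le\eta+\eta^{-1}Ce^{CL^2/d^2-c_0y^2/2}.
\]
Optimizing $\eta$ shows that Eq.~\ref{eq:tail} also holds for the posterior pair, with new constants.

On the event $\bar\omega\le CL/d$ we have $\omega\le C\Delta L/d^2\le C$. This event contributes at most $C(\Delta L/d^2)^m$ to the expectation. Since $\Delta/d=o(1)$, the Gaussian tail in Eq.~\ref{eq:tail} bounds the remaining contribution by $C(\Delta/d)^m\le C(\Delta L/d^2)^m$.
\end{proof}

\subsection{Mixtures}

\begin{proposition}[Indistinguishability of a Pair]\label{prop:pair}
If $\pi$ is $L$-diffuse and $L\ge d^{4/3}$, then
\[
\TV\Big(\int(P^+_\theta)^{\otimes B}d\pi,\ \int(P^-_\theta)^{\otimes B}d\pi\Big)\le C\sqrt{B\,(\Delta L/d^2)^m}.
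\]
\end{proposition}

\begin{proof}
We may assume $L\le d^2/\Delta$, since otherwise the bound is trivial. Let $e_0,\dots,e_m$ be the Lagrange basis polynomials for the nodes $z_0,\dots,z_m$. For a small constant $a>0$,
\[
\nu_0=\frac{\nu_++\nu_-}2+a\Big(\delta_0-\sum_je_j(0)\,\delta_{z_j}\Big)
\]
is a probability measure. It has the same first $m-1$ moments as $\nu_\pm$, and its atom at zero gives $p_\theta^{\nu_0}\ge a$.

Apply Lemma~\ref{lem:batch} with $p^0_\theta=p_\theta^{\nu_+}$ and $p^1_\theta=p_\theta^{\nu_0}$. Every interpolating measure $(1-t)\nu_++t\nu_0$ has mean zero. Lemmas~\ref{lem:kernel} and~\ref{lem:overlap} therefore supply the hypothesis with $\epsilon=C(\Delta L/d^2)^m$. Repeat the argument for $\nu_-$ and use the triangle inequality.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower} for $\tau\ge2$.}~Let $\pi_{l,M}$ be the law of $\theta_l$ given $M$, and let $\varphi=d\pi_{l,M}/d\pi_0$. Then $T_l$ is the expectation over $M$ of the distance in Proposition~\ref{prop:pair} with $\pi=\pi_{l,M}$.

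Since $x\log(1/x)\le1$, we have $\E(\log\varphi(\theta_l))_+\le I(\theta_l;M)+1$. Put
\[
L=100(3s+1)+d^{4/3},\qquad b_{l,M}=\pi_{l,M}(\log\varphi>L).
\]
By Eq.~\ref{eq:reduction} and Markov's inequality, $b_{l,M}$ has mean at most $0.01$ over $M$ and a uniform $l$.

If $b_{l,M}\le1/2$, then $\pi_{l,M}$ conditioned on $\log\varphi\le L$ has density at most $4e^L\le e^{2L}$ with respect to uniform signs. Proposition~\ref{prop:pair} applies to it, and the discarded part adds at most $b_{l,M}$ to the distance. If $b_{l,M}>1/2$, the distance is at most $2b_{l,M}$. Averaging gives
\[
0.3\le0.02+C\sqrt{B\,(\Delta L/d^2)^m},\qquad\text{so}\qquad L\ge c_1\frac{d^2}{\Delta B^{1/m}} .
\]
Because $m\ge3$,
\[
\frac{d^2}{\Delta B^{1/m}}\ge\frac{d^2}{(B\Delta^3)^{1/3}}\ge c_\star^{-1/3}d^{4/3}.
\]
For small $c_\star$, the terms $100+d^{4/3}$ are thus at most half of the lower bound on $L$. It follows that $s\ge cd^2/(\Delta B^{1/m})$.\hfill$\square$

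\section{Bounding the Retrieval Memory from Above}\label{app:ub}

\subsection{Projected Signatures}\label{app:upper}

We use the following inequality, proved in App.~\ref{app:inverse}. Its constant does not depend on the dimension.

\begin{proposition}[Inverse Inequality]\label{prop:inverse}
Let $P,Q$ be mixtures of at most $\tau$ Gaussians with covariance eigenvalues in $[\lambda_0,1/\lambda_0]$, and let $0<r\le1/2$. Suppose that every coupling of their weights puts mass at least $1/3$ on pairs of components with $\varrho\ge r$. Then
\[
1-\BC(P,Q)\ge c\,\big(r^4/\log^2(1/r)\big)^m .
\]
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{thm:upper}.}

{\bf Storage and rounding.}~A projected mixture has $O(k^2)$ polynomially bounded parameters, and its covariance eigenvalues remain in $[\lambda_0,1/\lambda_0]$. By F1 and Pinsker's inequality, a net of inverse polynomial mesh achieves total variation error $\epsilon=1/(100nB)$. A net point takes $O(k^2\log d)$ bits, which gives the stated size.

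Under $\widetilde P_j^{\otimes B}$, task $i$ scores at least as well as task $j$ with probability at most
\[
1-\TV(\widetilde P_i^{\otimes B},\widetilde P_j^{\otimes B})\le\BC(P_i',P_j')^B+2B\epsilon .
\]
Passing to the true batch law costs another $B\epsilon$. So it suffices to show that, with probability $0.99$ over $W$,
\begin{equation}\label{eq:goal}
\BC(P_i',P_j')^B\le1/(100n)\qquad\text{for all }i\ne j .
\end{equation}
If $k=d$, this follows from $B\Delta\ge C\log n$. Assume $k<d$. Then Eq.~\ref{eq:k} gives $k\ge\log^{5/2}d$ and
\[
x\triangleq\Delta k^2/d^2\ge B^{-1/m}\log^5d .
\]

{\bf Effect of projection on components.}~Write $G=WT$, where $G$ is a standard Gaussian $d\times k$ matrix. Except with probability $e^{-cd}$, we have $\|T\|_\op=\|G\|_\op\le3\sqrt d$. For a fixed matrix $F$ and a standard Gaussian matrix $G_1$ with $l$ columns, $\|G_1^\top F\|_F^2\ge l\|F\|_F^2/2$ except with probability $e^{-l/16}$~\cite{lama}.

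Apply this once to a vector $v$. For a symmetric matrix $E$, split $G=[G_1,G_2]$ into nearly equal halves and apply it twice to the block $G_1^\top EG_2$ of $G^\top EG$. Except with probability $Ce^{-ck}$,
\begin{equation}\label{eq:jl}
\|W^\top v\|^2\ge c\,\frac kd\,\|v\|^2,\qquad\|W^\top EW\|_F\ge c\,\frac kd\,\|E\|_F .
\end{equation}
Since $k\ge\log^{5/2}d$, with probability $0.99$ this holds for all differences of component means and covariances in the stream. Fix such a $W$ and two tasks $i\ne j$.

{\bf Case $x\ge\log^{3/2}d$.}~By F1 and Eq.~\ref{eq:jl}, the projections of two components $\gamma_t,\gamma_u'$ have coefficient at most $\BC(\gamma_t,\gamma'_u)^b$, where $b=ck^2/d^2\le1$. By F2,
\[
\BC(P_i',P_j')\le\sum_{t,u}\Big(\sqrt{\alpha_t\alpha_u'}\,\BC(\gamma_t,\gamma_u')\Big)^b\le\tau^2e^{-cx}.
\]
This proves Eq.~\ref{eq:goal}.

{\bf Case $x<\log^{3/2}d$.}~By F2 and Markov's inequality, every coupling of the weights puts mass at least $1-e^{-\Delta/2}>1/3$ on pairs with $\BC\le e^{-\Delta/2}$. By F1 and $\Delta\ge1$, such pairs have $\varrho\ge c\Delta^{1/4}$. By Eq.~\ref{eq:jl}, their projections have $\varrho\ge cx^{1/4}$.

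Apply Proposition~\ref{prop:inverse} with $r=c\,(x/\log^{3/2}d)^{1/4}\le1/2$. Since $x\ge d^{-2}$, we have $\log(1/r)\le C\log d$. Therefore
\[
1-\BC(P_i',P_j')\ge c\,(x/\log^{7/2}d)^m\ge c\,B^{-1}\log^{3/2}d ,
\]
which again proves Eq.~\ref{eq:goal}.\hfill$\square$

\subsection{Very Large Batches}\label{app:collapse}

{\bf Proof of Theorem~\ref{thm:collapse}.}~We combine density estimation with locality-sensitive hashing~\cite{charikar}. The seed consists of $s=\lceil C\log n\rceil$ independent unit-rate Poisson processes on $\R^d\times[0,\infty)$. For a distribution $P$ with a density, bit $l$ of $\psi(P)$ is the parity of the number of points of process $l$ below the graph of the density.

The region between two graphs has volume $2\TV(P,Q)$. So corresponding bits of $\psi(P)$ and $\psi(Q)$ differ independently with probability $(1-e^{-4\TV(P,Q)})/2$.

At test time, compute the estimate $\widehat P$ of F8. Score task $i$ by the Hamming distance between $\psi(P_i)$ and $\psi(\widehat P)$. Distinct tasks have $\TV\ge1-e^{-1}>0.6$. When the estimate succeeds, the probability that a bit differs is at most $0.02$ for the true task and at least $0.45$ for every other task. Hoeffding's inequality and a union bound over tasks complete the proof.\hfill$\square$

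\section{Proof of the Inverse Inequality}\label{app:inverse}

We first limit the cancellation among Gaussian generating functions in one variable. We then pass to any dimension, and finally to the Hellinger distance.

\subsection{One Variable}

Let $\phi_v$ be the density of $\N(0,v)$. The first lemma adapts the heat-flow argument of~\cite{kmv}.

\begin{lemma}\label{lem:sign}
Let $q_0,\dots,q_N$ be real polynomials with $\deg q_t\le j_t$, and let $v_t>0$. Then $f=\sum_tq_t(\partial)\phi_{v_t}(\cdot-a_t)$ has at most $\sum_tj_t+2N$ sign changes.
\end{lemma}

\begin{proof}
An upper bound on sign changes survives pointwise limits, so we may assume $v_0>\dots>v_N$. For $N=0$, $f$ is a Gaussian times a polynomial of degree at most $j_0$.

For $N\ge1$, write $f=(g+q_N(\partial)\delta_{a_N})*\phi_{v_N}$. Here $g$ is the sum of the other terms with variances reduced by $v_N$, so the induction hypothesis applies to $g$. Set $g$ to zero on $[a_N,a_N+j_Nh]$. Replace $q_N(\partial)\delta_{a_N}$ by its finite-difference approximation on the $j_N+1$ points $a_N+lh$, $0\le l\le j_N$. The resulting measure has at most $j_N+2$ more sign changes than $g$. Apply F7 and let $h\to0$.
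\end{proof}

For $G(z)=\sum_lG_lz^l$, write $\|G\|_I=\max_{l\in I}|G_l|$.

\begin{lemma}\label{lem:1d}
Let $G(z)=\sum_{t=1}^Nc_te^{a_tz+b_tz^2/2}$, where $a_t,b_t,c_t$ are real and $\varrho_t\triangleq|a_t|+|b_t|^{1/2}\ge1$. For every $j\ge0$,
\[
\|G\|_{[0,j]}\le C(N,j)\,\|G\|_{(j,\,j+2N]} .
\]
\end{lemma}

\begin{proof}
{\bf Comparable scales.}~We first show that if all $\varrho_t\in[1,K]$, then for every $J$,
\begin{equation}\label{eq:single}
\|G\|_{[0,J]}\le C(N,j,J,K)\,\|G\|_{(j,\,j+2N]} .
\end{equation}
We may assume $J\ge2^N$. Put $\mathcal D_t=\partial-a_t-b_tz$. On a polynomial times $e^{a_tz+b_tz^2/2}$, this operator differentiates the polynomial. On a polynomial times any other exponential of this form, it raises the degree by at most one. Hence
\[
\mathcal D=\mathcal D_N^{2^{N-1}}\cdots\mathcal D_2^2\,\mathcal D_1
\]
annihilates $G$, as in~\cite{lm}.

Applying the factors one at a time gives functions $G^{[0]}=G,G^{[1]},\dots,G^{[2^N-1]}=0$. They satisfy $(G^{[l]})'=(a_t+b_tz)G^{[l]}+G^{[l+1]}$, where $t$ depends on $l$. Their values at zero are at most $C\|G\|_{[0,J]}$ in modulus. Gr\"onwall's inequality along rays gives
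\begin{equation}\label{eq:growth}
|G(z)|\le C\|G\|_{[0,J]}\,e^{(K+1)|z|+K^2|z|^2/2}.
\end{equation}

Suppose Eq.~\ref{eq:single} fails. Then some sequence has $\|G\|_{[0,J]}=1$ and $\|G\|_{(j,j+2N]}\to0$. By Eq.~\ref{eq:growth} and Montel's theorem, a subsequence converges locally uniformly to some $G^*\ne0$, and we may assume that each $(a_t,b_t)$ converges to a nonzero limit. The limiting operator $\mathcal D$ annihilates $G^*$, and each of its factors is injective on polynomials. So $G^*$ is not a polynomial.

Let $T$ be the Taylor polynomial of $G$ of degree $j$, and put $v=K^2+1$. Define
\[
f(x)=\frac1{2\pi}\int(G-T)(iu)\,e^{-vu^2/2-iux}\,du=\sum_tc_t\phi_{v+b_t}(x-a_t)-T(-\partial)\phi_v(x).
\]
By Lemma~\ref{lem:sign}, $f$ has at most $j+2N$ sign changes. By Eq.~\ref{eq:growth} and dominated convergence, $f$ converges pointwise to the function $f^*$ defined by the same integral from $G^*$ and its Taylor polynomial $T^*$. Thus $f^*$ is real and has at most $j+2N$ sign changes. It is nonzero because $G^*\ne T^*$. It is a Schwartz function by Eq.~\ref{eq:growth} and Cauchy's estimates.

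The Taylor coefficients of $G^*-T^*$ vanish through degree $j+2N$, and hence so do the moments of $f^*$. But some nonzero polynomial $q$ of degree at most $j+2N$ has $qf^*\ge0$ everywhere, and then $\int qf^*>0$. This contradiction proves Eq.~\ref{eq:single}.

{\bf Arbitrary scales.}~We induct on $N$, for all $j$ at once. Replacing $G(z)$ by $G(z/K)$ with $K\ge1$ divides every $\varrho_t$ by $K$. If the lemma holds for the rescaled function with constant $C$, then it holds for $G$ with constant $C/K$. In particular, we may assume $1=\varrho_1\le\dots\le\varrho_N$.

Put $J=j+2N$ and $K_1=1$. For $i<N$, let $C_i'=C(i,j,J,K_i)\ge1$ be the constant of Eq.~\ref{eq:single}, and let $C_i''=C(N-i,j+2i)$ be the constant from the induction hypothesis. Set $K_{i+1}=\max\{K_i,2C_i'C_i''\}$.

If $\varrho_N\le K_N$, then Eq.~\ref{eq:single} finishes the proof. This covers $N=1$. Otherwise some $i$ has $\varrho_i\le K_i$ and $\varrho_{i+1}>K_{i+1}$. Split $G=G^{\rm lo}+G^{\rm hi}$ after the first $i$ terms, and put
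\[
w=\|G\|_{(j,J]},\qquad x=\|G^{\rm lo}\|_{[0,J]},\qquad y=\|G^{\rm hi}\|_{[0,j+2i]} .
\]
Eq.~\ref{eq:single} and the rescaled induction hypothesis give
\[
x\le C_i'\|G^{\rm lo}\|_{(j,j+2i]}\le C_i'(w+y),\qquad y\le\frac{C_i''}{K_{i+1}}\|G^{\rm hi}\|_{(j+2i,J]}\le\frac{w+x}{2C_i'} .
\]
Hence $x\le(2C_i'+1)w$ and $y\le2w$. Finally, $\|G\|_{[0,j]}\le x+y$.
\end{proof}

\subsection{Any Dimension}

For an entire function $F$ on $\mathbb C^k$ with homogeneous parts $F_j$, define
\[
\|F\|_J^2=\sum_{j\le J}\E|F_j(\zeta)|^2,\qquad\zeta=(\xi+i\xi')/\sqrt2,
\]
where $\xi,\xi'$ are independent standard Gaussian vectors.

\begin{lemma}\label{lem:hd}
Let $F(\zeta)=1+\sum_{t=1}^Nc_t\exp(\mu_t^\top\zeta+\zeta^\top E_t\zeta/2)$, with real $c_t$, real vectors $\mu_t$ and real symmetric matrices $E_t$. If $\|\mu_t\|+\|E_t\|_F^{1/2}\ge1$ for all $t$, then $\|F\|_{2N}\ge c(N)$.
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. Otherwise we restrict $F$ to a random complex line on which all exponents have real coefficients. Constants in this proof depend only on $N$.

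Let $V_0$ be spanned by the $\mu_t$ and by one eigenvector of each $E_t$ whose eigenvalue has largest modulus. Write $\xi=v+w$ with $v\in V_0$ and $w\perp V_0$. Let $V$ be spanned by $V_0$, the spaces $E_tV_0$ and the vectors $E_tw$. Its dimension is at most $q=2N^2+3N$. Write $\xi'=u+y$ with $u\in V$ and $y\perp V$. Given $w$, the vectors $v,u,y$ are independent standard Gaussians on their subspaces.

Since $y$ is orthogonal to $\mu_t$ and $E_t\xi$, the numbers
\[
a_t=\mu_t^\top(\xi+iy)=\mu_t^\top v,\qquad b_t=(\xi+iy)^\top E_t(\xi+iy)=\xi^\top E_t\xi-y^\top E_ty
\]
are real. Let $\Pi$ project onto $V^\perp$. Given $w$, the variance of $a_t$ is $\|\mu_t\|^2$, and the variance of $b_t$ is at least
\[
2\|E_t\|_\op^2+2\|\Pi E_t\Pi\|_F^2\ge\|E_t\|_F^2/q .
\]
The inequality holds because $\|E_t\|_F^2\le\|\Pi E_t\Pi\|_F^2+2q\|E_t\|_\op^2$. By F6, with probability at least $1/2$ we have $|a_t|+|b_t|^{1/2}\ge c$ for all $t$.

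On this event, apply Lemma~\ref{lem:1d} with $j=0$ to $G(z)=F(z(\xi+iy))-1$, after a constant rescaling. It gives $|F_0-1|\le C\max_{1\le j\le2N}|F_j(\xi+iy)|$. Hence $\sum_{j\le2N}|F_j(\xi+iy)|^2\ge c$.

Given $\xi$ and $y$, the quantity $F_j(\xi+iy+iu)$ is a polynomial of degree at most $2N$ in at most $q$ Gaussian variables. Evaluation at $u=0$ is a bounded functional on this finite-dimensional space. Thus $|F_j(\xi+iy)|^2\le C\,\E_u|F_j(\xi+i\xi')|^2$. Taking expectations and using homogeneity completes the proof.
\end{proof}

\subsection{Hellinger Distance}

{\bf Proof of Proposition~\ref{prop:inverse}.}~Write $P-Q=\sum_tc_t\gamma_t$, listing the components of $P$ and $Q$ separately. There are at most $2\tau$ terms, and $|c_t|\le1$. We identify measures with their densities and write $f[g]=\int fg$.

{\bf An unbalanced cluster.}~Let $\eta\le1/2$ be a small constant. One of the intervals $[\eta^{l+1}r,\eta^lr)$ with $0\le l\le\binom{2\tau}2$ contains no distance between two components. Put $r'=\eta^lr$. The relation $\varrho<\eta r'$ is then an equivalence relation, and distinct classes are at distance at least $r'$.

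For a class $S$, let $c(S)=\sum_{t\in S}c_t$. Some coupling puts mass only $\frac12\sum_S|c(S)|$ on pairs from different classes. By the hypothesis, some class $S$ has $|c(S)|\ge1/(3\tau)$. Choose a component $\gamma$ in $S$.

Let $\Lambda=C_3\sqrt{\log(1/r)}\ge1$, where $C_3$ is chosen last. Let $T\supseteq S$ index the components connected to $\gamma$ by steps of length $\varrho\le\Lambda$. Put
\[
f=\sum_{t\in T}c_t\gamma_t,\qquad w=\sum_{t\in T}\gamma_t,\qquad w'=\sum_{t\notin T}\gamma_t .
\]
By F1, $\int\sqrt{ww'}\le\tau^2e^{-c\Lambda^2}$. Now change coordinates affinely so that $\gamma=\N(0,I)$. This changes $\varrho$ by at most a constant factor. Write $\gamma_t=\N(\mu_t,I+E_t)$.

{\bf A polynomial test.}~Put
\[
F^t(\zeta)=\exp(\mu_t^\top\zeta+\zeta^\top E_t\zeta/2)=\int e^{\zeta^\top x-\zeta^\top\zeta/2}\,\gamma_t(x)\,dx,\qquad F=\sum_{t\in T}c_tF^t .
\]
The exponential in the integral generates the Hermite polynomials. The monomials $\zeta^\alpha$ are orthogonal, with $\E|\zeta^\alpha|^2=\alpha!$. Therefore
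\begin{equation}\label{eq:dual}
\|F\|_J=\max\{f[g]:\ \deg g\le J,\ \gamma[g^2]\le1\},
\end{equation}
and the same identity relates $F^t$ to $\gamma_t$. We have $\E|\mu_t^\top\zeta|^2=\|\mu_t\|^2$ and $\E|\zeta^\top E_t\zeta|^2=2\|E_t\|_F^2$. By F3 and H\"older's inequality,
\begin{equation}\label{eq:parts}
\E|F_j^t(\zeta)|^2\le C\varrho(\gamma_t,\gamma)^{2j}\qquad(1\le j\le4m).
\end{equation}

Decompose
\[
F(\zeta/r')=\Big(c(S)+\sum_{t\in T\setminus S}c_tF^t(\zeta/r')\Big)+\sum_{t\in S}c_t\big(F^t(\zeta/r')-1\big).
\]
Since $|T\setminus S|\le m$, Lemma~\ref{lem:hd} and a constant rescaling show that the first part has norm $\|\cdot\|_{2m}$ at least $c$. By Eq.~\ref{eq:parts}, the second has norm at most $C\eta$. Neither constant depends on $\eta$ or $C_3$. Fixing $\eta$ small gives $\|F\|_{2m}\ge cr^{2m}$.

By Eq.~\ref{eq:dual}, some polynomial $g$ of degree at most $2m$ has $\gamma[g^2]\le1$ and $f[g]\ge cr^{2m}$. By F3, $\gamma[g^4]\le C$. Applying Eqs.~\ref{eq:dual} and~\ref{eq:parts} to $g^2$ gives
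\[
a^2\triangleq w[g^2]\le C\sum_{t\in T}\|F^t\|_{4m}\le C\Lambda^{4m}.
\]

{\bf Removing the distant components.}~Let $\chi=w/(w+w')$ and $H^2=1-\BC(P,Q)$. Since $(P+Q)\chi^2\le w$, Cauchy--Schwarz gives $|(P-Q)[g\chi]|\le2aH$. It also gives
\[
\big|(P-Q)[g\chi]-f[g]\big|\le2\int|g|\,\frac{ww'}{w+w'}\le2a\Big(\int\sqrt{ww'}\Big)^{1/2}.
\]
Combining these bounds,
\[
H\ge c\,(r/\Lambda)^{2m}-\tau e^{-c\Lambda^2/2}.
\]
For a large constant $C_3$, the second term is at most half of the first, uniformly in $r\le1/2$. Squaring proves the proposition.\hfill$\square$

\section{Limitations and Future Works}\label{app:limits}

{\bf Range of parameters.}~The upper and lower bounds differ by a factor $\log^6d$. The optimal memory for $cd^2/\Delta^3<B<d^2\log^Cd$ is not determined. This window is polylogarithmic at constant separation and wider when $\Delta$ is a power of $d$. The constants depend on $\tau$, and Lemma~\ref{lem:1d} uses compactness, so the results give no numerical prescription at a particular dimension.

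\medskip\noindent{\bf Task model.}~The upper bound requires all tasks to be well-conditioned mixtures in one shared space. The analysis of~\cite{le} assumes a mixture form for each task only under its own adapter. The lower bound holds within that broader mixture model, by taking every embedding to be the identity. We do not claim that the hard streams meet the sufficient condition on expected Mahalanobis distances in~\cite{le}. The lower bound is a worst-case statement, and real embeddings may allow smaller signatures.

\medskip\noindent{\bf Other resources.}~We do not count the shared seed or the training samples needed to fit a signature. The projected retriever runs in polynomial time, but we make no such claim for the retriever of Theorem~\ref{thm:collapse}.

\end{document}
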